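# Exact Mixed Monotonicity of Partial FIFO Traffic Networks Whose FIFO Branches Do Not Reconnect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traffic networks with partial first-in-first-out (FIFO) diverges are known to be mixed monotone, so one trajectory of a larger monotone system encloses all of their trajectories. We determine when this enclosure is asymptotically exact. We consider supply–demand diverge rules with one shared FIFO restriction and FIFO weights below one, combined with arbitrary monotone, mass-conserving junctions. Suppose that no link leaving a FIFO diverge lies on an undirected cycle. Then, for every constant demand, feasible or not, the corners of the enclosure converge to the least and greatest equilibria of the network, and every trajectory converges to an equilibrium. We also bound the total deviation of the FIFO flows, including under time-varying demand, independently of the shapes of the supply and demand curves. The graph condition is necessary for exactness to hold for all link data, provided the FIFO weights are positive and every link may exchange vehicles with the outside. Full FIFO and overlapping FIFO restrictions are not covered, and we show that exactness can fail for both.

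## I. Introduction

At a diverging junction, a queue for one branch may hold up vehicles bound for the others. *Non-FIFO* node models ignore this effect, *full FIFO* models let one jammed branch stop the whole junction, and *partial FIFO* models lie in between.

Non-FIFO networks are monotone and nonexpansive in the $\ell_1$ norm, and their stability theory rests on these properties [1], [2]. For full FIFO polytrees, free flow is globally stable when demand is below capacity [3], and the equilibrium flow is unique under excess demand [4]. Full FIFO trees without merges are monotone with respect to a polyhedral cone [5]. For demand below capacity, [6] reports Lyapunov certificates for some full FIFO networks with parallel paths, as well as networks that do not return to free flow.

Coogan, Arcak and Kurzhanskiy [7, Theorem 1] proved that a broad class of partial FIFO models is *mixed monotone* [8]. Every trajectory then lies in a shrinking box, and global convergence follows if the box shrinks to a point. They checked this numerically for a three-link network. It has since been shown that every locally Lipschitz system is mixed monotone and has a tightest decomposition function [9]. The remaining question is therefore the quality of the box. Even the tightest one may converge to a limit whose corners are not equilibria.

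Here we strengthen mixed monotonicity to *exactness*: both limiting corners are equilibria of the network. We prove this for a family of diverge rules containing the convex combination rule and the shared-lane rule of [7], with FIFO weights below one, whenever the links leaving FIFO diverges are bridges. The rest of the network may contain directed and undirected cycles, and demand may exceed capacity. For these networks the mixed monotone test for global stability is necessary as well as sufficient, and the densities converge even when there is a continuum of equilibria. Our family is narrower than the axiomatic class of [7]. Some narrowing is unavoidable, because that class contains a single diverge with no greatest equilibrium.

Section II presents the model. Section III proves exactness and shows that the bridge condition is sharp. Section IV determines which models of [7] are covered. Section V proves convergence, and Section VI concludes.

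## II. Network Flow Model

We use the graph notation of [7]. The network $\mathcal G=(\mathcal V,\mathcal L)$ is a finite directed graph without self-loops. Link $\ell$ runs from junction $\tau(\ell)$ to junction $\sigma(\ell)$. The links entering and leaving $v$ form the sets $\mathcal L_v^{\rm in}$ and $\mathcal L_v^{\rm out}$. Distinct links are *adjacent* if they share a tail, and *parallel* if they also share a head. A *bridge* is a link that lies on no undirected cycle.

A junction is *terminal* if $\mathcal L_v^{\rm in}$ or $\mathcal L_v^{\rm out}$ is empty. No flow crosses a terminal junction, so after splitting such junctions we may assume that each meets exactly one link.

The densities $z\in\mathcal X=\prod_\ell[0,\bar x_\ell]$ obey
$$\dot z_\ell=F_\ell(z):=f^{\rm in}_\ell(z)-f^{\rm out}_\ell(z)+r_\ell(z_\ell).\tag{1}$$
Here $f_\ell^{\rm in}$ is the flow received at $\tau(\ell)$, $f_\ell^{\rm out}$ is the flow delivered at $\sigma(\ell)$, and $r_\ell$ is the net flow from outside the network. Let $\mathcal W$ be a set of junctions, called *FIFO diverges*, each with at least one incoming link and at least two outgoing links. Let $\mathcal L_{\mathcal W}$ be the set of links leaving them.

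**Assumption 1.** The following conditions hold.

**Links:**

- (A1) $r_\ell$ is Lipschitz and nonincreasing, with $r_\ell(0)\ge0\ge r_\ell(\bar x_\ell)$.
- (A2) The demand $d_\ell$ is Lipschitz and nondecreasing, with $d_\ell(0)=0$. The supply $s_\ell$ is Lipschitz and nonincreasing, with $s_\ell(\bar x_\ell)=0$.

**Monotone junctions** ($v\notin\mathcal W$, $k\in\mathcal L_v^{\rm in}$, $\ell\in\mathcal L_v^{\rm out}$):

- (A3) $f_k^{\rm out}$ and $f_\ell^{\rm in}$ are nonnegative, Lipschitz, and depend only on links that meet $v$. Moreover, $\sum_kf_k^{\rm out}=\sum_\ell f_\ell^{\rm in}$, $f_k^{\rm out}=0$ when $z_k=0$, and $f_\ell^{\rm in}=0$ when $z_\ell=\bar x_\ell$.
- (A4) $f_\ell^{\rm in}$ is nondecreasing in $z_i$ for $i\ne\ell$, and $f_k^{\rm out}$ is nonincreasing in $z_i$ for $i\neq k$.

**FIFO diverges** ($v\in\mathcal W$, $k\in\mathcal L_v^{\rm in}$, $\ell\in\mathcal L_v^{\rm out}$):

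- (A5) There are turn ratios $\beta_\ell>0$ and FIFO weights $\eta_\ell,\zeta_\ell\in[0,1)$ such that, with
$$D=\sum_kd_k(z_k),\qquad S_\ell=\frac{s_\ell(z_\ell)}{\beta_\ell},\qquad m=\min\{D,\min_\ell S_\ell\},$$
$$h_\ell(D,S)=\min\{\eta_\ell m+(1-\eta_\ell)D,\ \zeta_\ell m+(1-\zeta_\ell)S_\ell\},\tag{2}$$
we have $f_\ell^{\rm in}=\beta_\ell h_\ell$ and $f_k^{\rm out}=(d_k/D)\sum_\ell\beta_\ell h_\ell$. All these flows vanish when $D=0$.

Interpretation:

- (A1): An entry link with exogenous demand $\delta_\ell$ has $r_\ell=\min\{\delta_\ell,s_\ell\}$, an exit link has $r_\ell=-d_\ell$, and an ordinary link has $r_\ell=0$. No bound is placed on $\delta_\ell$.
- (A5): A full FIFO junction would send $\beta_\ell m$ to link $\ell$. The weights measure how far demand and supply are pulled toward this value.

**Assumption 2.** Every link in $\mathcal L_{\mathcal W}$ is a bridge.

Put $\bar\beta_v=\sum_{\ell\in\mathcal L_v^{\rm out}}\beta_\ell$, and let $N$ be the largest number of FIFO diverges on a simple undirected path. Our estimates use only the constants
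$$\varepsilon=\min_{\ell\in\mathcal L_{\mathcal W}}\min\{1-\eta_\ell,1-\zeta_\ell\},\qquad R=\max_{\ell\in\mathcal L_{\mathcal W}}\frac{\bar\beta_{\tau(\ell)}}{\beta_\ell},\qquad K=\frac{2R}{\varepsilon^2},\qquad \Gamma=(1+K)^N.$$
If $\mathcal W=\emptyset$, set $K=0$ and $\Gamma=1$. From (2),
$$(1-\varepsilon)m+\varepsilon\min\{D,S_\ell\}\le h_\ell\le\min\{D,S_\ell\}.\tag{3}$$
Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $a^\pm=\max\{\pm a,0\}$.

## III. Exact Mixed Monotonicity of Traffic Flow

**Definition 1** ([7]). A *decomposition function* for (1) is a Lipschitz map $g$ on $\mathcal X\times\mathcal X$ with $g(z,z)=F(z)$, such that $g_\ell(x,y)$ is nondecreasing in $x_i$ for $i\ne\ell$ and nonincreasing in $y$. Its *embedding system* is
$$\dot x=g(x,y),\qquad\dot y=g(y,x).\tag{4}$$

We recall the standard comparison argument [10] in the form we need. Let $G$ be Lipschitz on a box, with $G_i$ nondecreasing in $z_j$ for $j\ne i$. Changing one coordinate at a time gives
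$$G(z')-G(z)=J\,(z'-z),\tag{5}$$
where the divided-difference matrix $J$ is bounded and has nonnegative off-diagonal entries. The transition matrices of $\dot w=J(t)w$ are then nonnegative with positive diagonal. Hence raising the initial state or the vector field raises the solution, also when the field depends measurably on time. This applies to (4) in the variables $(x,-y)$.

For $\ell\in\mathcal L_{\mathcal W}$, let $\hat f_\ell(x,y)$ be $f_\ell^{\rm in}$ evaluated with densities $y$ on the links adjacent to $\ell$ and $x$ on all other links. For $\ell\notin\mathcal L_{\mathcal W}$, let $\hat f_\ell(x,y)=f^{\rm in}_\ell(x)$. Define
$$g_\ell(x,y)=\hat f_\ell(x,y)-f_\ell^{\rm out}(x)+r_\ell(x_\ell).\tag{6}$$
This substitution comes from [7], where it is applied to the FIFO part of the inflow. We apply it to the whole inflow.

The function $h_\ell$ is nondecreasing and positively homogeneous in $(D,S)$. Thus at a FIFO diverge $f_k^{\rm out}=d_k\sum_\ell\beta_\ell h_\ell(1,S/D)$ is nonincreasing in every density other than $z_k$. It is Lipschitz because $d_k\le D$ and $h_\ell\le D$. Together with (A4), this shows that (6) is a decomposition function.

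Since $g_\ell\ge0$ at $x_\ell=0$ and $g_\ell\le0$ at $x_\ell=\bar x_\ell$, the set $\mathcal X\times\mathcal X$ is invariant. Let $(x(t),y(t))$ solve (4) from $(0,\bar x)$. Comparison with $(z(t),z(t))$ gives $x(t)\le z(t)\le y(t)$ for every solution $z$ of (1). Comparison with time shifts shows that $x$ is nondecreasing and $y$ is nonincreasing. Hence $(x,y)$ converges to an equilibrium $(x^*,y^*)$ of (4).

**Definition 2.** A decomposition function is *exact* if the solution of its embedding system from $(0,\bar x)$ stays in $\mathcal X\times\mathcal X$ and converges to a pair of equilibria of (1).

These two equilibria are then the least and the greatest ones, so no smaller box attracts all trajectories.

**Theorem 1.** *Under Assumptions 1 and 2, the decomposition function (6) is exact. Moreover, along the solution of (4) from $(0,\bar x)$,*
$$\int_0^\infty\big(\|g(x,y)-F(x)\|+\|g(y,x)-F(y)\|\big)\,dt\le(\Gamma-1)\|\bar x\|.\tag{7}$$

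The proof rests on two lemmas about a fixed pair $x\le y$. Put
$$a_\ell=f_\ell^{\rm out}(y)-f_\ell^{\rm out}(x),\qquad b_\ell=\hat f_\ell(y,x)-\hat f_\ell(x,y),\qquad A_v=\sum_{k\in\mathcal L_v^{\rm in}}a_k,$$
$$\lambda_v=\sum_{\ell\in\mathcal L_v^{\rm out}}\Big(\big[\hat f_\ell(y,x)-f_\ell^{\rm in}(y)\big]+\big[f_\ell^{\rm in}(x)-\hat f_\ell(x,y)\big]\Big).$$
Each bracket is nonnegative, so the integrand in (7) equals $\sum_v\lambda_v$. The number $\lambda_v$ measures the failure of the embedding to conserve vehicles at $v$, and it vanishes for $v\notin\mathcal W$. Conservation in the original network gives
$$\sum_{\ell\in\mathcal L_v^{\rm out}}b_\ell=A_v+\lambda_v.\tag{8}$$

The first lemma says that a FIFO diverge can amplify a discrepancy that reaches it, but cannot create one.

**Lemma 1.** *Under Assumption 1, let $v\in\mathcal W$, and let $i,\ell$ range over $\mathcal L_v^{\rm out}$. Then*
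$$\lambda_v\le K\Big(A_v^++\sum_ib_i^-\Big),\tag{9}$$
*and, whenever $x\le z\le y$,*
$$\hat f_\ell(y,x)-f_\ell^{\rm in}(z)\le\max\{\lambda_v,\ K\max_i|b_i|\}.\tag{10}$$

*Proof.* Superscripts indicate the state, so $D^x\le D^y$ and $S^x\ge S^y$. Write
$$f_\ell^{\rm in}(x)=\beta_\ell X_\ell,\quad f_\ell^{\rm in}(y)=\beta_\ell Y_\ell,\quad\hat f_\ell(x,y)=\beta_\ell P_\ell,\quad\hat f_\ell(y,x)=\beta_\ell Q_\ell.$$
Choose $j$ minimizing $S_j^y$, and set
$$m_0=\min\{D^x,S_j^y\},\qquad e=\min\{D^x,S_j^x\}-m_0\ge0.$$
The values of $m$ that occur in $X_\ell$ and $P_\ell$ lie in $[m_0,m_0+e]$. Since (2) is 1-Lipschitz in $m$,
$$X_\ell-P_\ell\le e.\tag{11}$$
If $e>0$, then $m_0=S_j^y$, and (3) gives $Q_j\le m_0$ and $P_j\ge m_0+\varepsilon e$. Hence $\varepsilon\beta_je\le b_j^-$ in all cases, and
$$\bar\beta_ve\le(R/\varepsilon)\,b_j^-.\tag{12}$$

Next we bound $Q_\ell-Y_\ell$. We have $m^y=\min\{D^y,S_j^y\}\ge m_0$. Put $c_\ell=\min\{D^y,S_\ell^y\}-m^y$, so that $c_j=0$. By (3), $Q_\ell-Y_\ell\le c_\ell$. There are two cases.

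- Suppose $S_j^x\le D^x$. For $\ell\ne j$, the value of $m$ in $Q_\ell$ is at most $S_j^x=m_0+e\le m^y+e$. Thus $Q_\ell-Y_\ell\le e$ for every $\ell$.
- Suppose $S_j^x>D^x$. Then $m_0+e=D^x\ge X_\ell$, and (3) gives $Y_\ell\ge m^y+\varepsilon c_\ell\ge X_\ell-e+\varepsilon c_\ell$. Since $A_v=\sum_\ell\beta_\ell(Y_\ell-X_\ell)$, we obtain $\varepsilon\sum_\ell\beta_\ell c_\ell\le A_v+\bar\beta_ve$.

In both cases $\sum_\ell\beta_\ell(Q_\ell-Y_\ell)\le(A_v^++\bar\beta_ve)/\varepsilon$. With (11), this gives $\lambda_v\le(A_v^++2\bar\beta_ve)/\varepsilon$, and (9) follows from (12).

For (10), monotonicity gives $f_\ell^{\rm in}(z)\ge\beta_\ell h_\ell(D^x,S^y)$, and the value of $m$ at $(D^x,S^y)$ is $m_0$. The first term of the minimum (2) is therefore at least $X_\ell-e$. If $S_j^y\le D^x$, then $m_0=m^y$ and the second term is at least $Y_\ell$. Otherwise the second term is at least $m_0=D^x\ge X_\ell$. Hence
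$$h_\ell(D^x,S^y)\ge\min\{P_\ell-e,\,Y_\ell\}.$$
The left side of (10) is thus at most $\max\{b_\ell+\beta_\ell e,\lambda_v\}$. Now use (12) and $1+R/\varepsilon\le K$. ∎

The second lemma follows discrepancies through the network. A qualitative argument of this kind appears in [4, Proposition 6].

**Lemma 2.** *Under Assumptions 1 and 2, suppose that $b_\ell-a_\ell=\rho_\ell-\omega_\ell$ with $\rho_\ell,\omega_\ell\ge0$ for every link. Put $\omega=\sum_\ell\omega_\ell$. Then*
$$\sum_\ell\rho_\ell\le\Gamma\omega,\qquad\sum_v\lambda_v\le(\Gamma-1)\omega,\qquad|b_\ell|\le\Gamma\omega\quad(\ell\in\mathcal L_{\mathcal W}).$$

*Proof.* Call the undirected components of $\mathcal G-\mathcal L_{\mathcal W}$ *blocks*. Form a bipartite graph $\mathcal T$ on the blocks and the elements of $\mathcal W$, with the following edges and signed flows.

- For each $v\in\mathcal W$, an edge carries $A_v$ from the block containing $v$ to $v$.
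- For each $\ell\in\mathcal L_{\mathcal W}$, an edge carries $b_\ell$ from $\tau(\ell)$ to the block containing $\sigma(\ell)$.

Each $v$ has only one edge of the first kind. A cycle in $\mathcal T$ would therefore use the edge of some $\ell\in\mathcal L_{\mathcal W}$, and the rest of the cycle would connect the ends of $\ell$ in $\mathcal G-\ell$. By Assumption 2, $\mathcal T$ is a forest. Blocks are connected, so a path in $\mathcal T$ expands to a simple undirected path in $\mathcal G$ through its FIFO diverges. It thus contains at most $N$ of them.

Delete the edges with zero flow, and orient the others so that their flows are positive. Let $I(n)$ and $O(n)$ be the total flows into and out of a vertex $n$. For $v\in\mathcal W$ we have $I(v)=A_v^++\sum_{\ell\in\mathcal L_v^{\rm out}}b_\ell^-$, so (8) and (9) give
$$O(v)=I(v)+\lambda_v\le(1+K)I(v).$$
For a block $B$, sum $b_\ell-a_\ell$ over the links with head in $B$. By (8), the terms at monotone junctions cancel, leaving
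$$I(B)-O(B)=\sum_{\sigma(\ell)\in B}(\rho_\ell-\omega_\ell).\tag{13}$$

Let $\kappa(n)=(1+K)^{N(n)}$, where $N(n)$ is the largest number of FIFO diverges on a directed path of $\mathcal T$ starting at $n$, including $n$. Then $1\le\kappa\le\Gamma$. An edge $B\to v$ has $\kappa(v)\le\kappa(B)$, and an edge $v\to B$ has $(1+K)\kappa(B)\le\kappa(v)$. Therefore
$$\sum_B\kappa(B)I(B)\le\sum_{v\in\mathcal W}\frac{\kappa(v)O(v)}{1+K}\le\sum_{v\in\mathcal W}\kappa(v)I(v)\le\sum_B\kappa(B)O(B).$$
With (13), this yields $\sum\rho_\ell\le\Gamma\omega$. Summing $I-O$ over all vertices gives $\sum\lambda_v=\sum\rho_\ell-\omega$, which proves the second bound.

Finally, fix an oriented edge and sum $I-O$ over the vertices reachable from its head. The edge enters this set and no edge leaves it. Its flow is therefore at most $\sum\rho_\ell\le\Gamma\omega$. ∎

*Proof of Theorem 1.* Along the solution from $(0,\bar x)$, Lemma 2 applies with
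$$\rho_\ell=r_\ell(x_\ell)-r_\ell(y_\ell)\ge0,\qquad\omega_\ell=\dot x_\ell-\dot y_\ell\ge0.$$
Since $\int_0^\infty\omega\,dt\le\|\bar x\|$, we obtain (7). At $(x^*,y^*)$ the lemma applies with $\omega=0$, so every $\lambda_v$ vanishes. Hence $F(x^*)=g(x^*,y^*)=0$ and $F(y^*)=g(y^*,x^*)=0$. ∎

We next show that the graph condition is sharp. The construction uses exogenous flows on all links, as (A1) permits.

**Theorem 2.** *Fix $\mathcal G$, $\mathcal W$, the turn ratios and the FIFO weights, with $\eta_\ell>0$ for all $\ell\in\mathcal L_{\mathcal W}$. Let the nonterminal junctions outside $\mathcal W$ follow the rule in (A5) with zero weights. If Assumption 2 fails, there are link data satisfying (A1)–(A2) for which (6) is not exact. If $\mathcal G$ has no parallel links, then no decomposition function is exact for these data.*

*Proof.* Take a simple undirected cycle through a link that leaves some $v_0\in\mathcal W$. Traverse it so that we arrive at $v_0$ along this link. No junction on the cycle is terminal.

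Put $\bar x_\ell=3$, $x_\ell=1$ and $y_\ell=2$ for all links. We first choose the pairs $(d_\ell(1),d_\ell(2))$ and $(S_\ell(1),S_\ell(2))$. The first pair matters only at $\sigma(\ell)$ and the second only at $\tau(\ell)$, so each junction can be treated separately.

Define the *intake* of a junction from a link $\ell$ to be $a_\ell$ if $\ell$ enters it and $-b_\ell$ if $\ell$ leaves it. At junctions off the cycle, set all pairs to $(0,0)$, which gives zero intakes. At a junction $v$ on the cycle, let $i$ and $j$ be the links along which we arrive and depart. We arrange that the intake is at most $1$ from $i$, at most $-1$ from $j$, and at most $0$ from every other link. Below, unspecified demands are $(0,0)$, the constant $\Lambda$ is sufficiently large, and $X,Y,P,Q$ are as in Lemma 1.

1. *$i\in\mathcal L_v^{\rm in}$ and $j\in\mathcal L_v^{\rm out}$.* Take $d_i=(0,q)$, $S_j=(\Lambda,\Lambda)$, and all other supplies zero. Then $Y_j$ equals $q$ or $(1-\eta_j)q$. Choose $q$ so that $\beta_jY_j=1$. This gives $a_i=b_j=1$, and the other intakes vanish.

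2. *$i,j\in\mathcal L_v^{\rm in}$.* With $c=2/\bar\beta_v$, take $d_i=(0,c)$, $d_j=(c,c)$, and every $S_\ell=(c,c)$. The total flow is $2$ in both states. Thus $a_i=1$, $a_j=-1$, and every $b_\ell=0$.

3. *$i\in\mathcal L_v^{\rm out}$ and $j\in\mathcal L_v^{\rm in}$.* With $c=1/\beta_i$, take $d_j=(c,c)$, $S_i=(c,0)$, and every other $S_\ell=(c,c)$. Then all $X_\ell=c$, while $Y_i=0$ and $b_i=-1$. For $\ell\ne i$, we have $P_\ell,Y_\ell\le c=Q_\ell$. Thus these $b_\ell$ are nonnegative and $a_j\le-1$.

4. *$i,j\in\mathcal L_v^{\rm out}$.* With $c=1/\beta_i$, take $S_i=(c,0)$, $S_j=(\Lambda,\Lambda)$, and every other $S_\ell=(c,c)$. Give one incoming link $k$ the demand $(c,q)$, where $\beta_j(1-\eta_j)q=1+\beta_jc$. Then all $X_\ell=c$, $Y_i=0$, $b_i=-1$, and $b_j\ge\beta_j(Y_j-X_j)=1$. For $\ell\ne i,j$, we have $P_\ell,Y_\ell\le c=Q_\ell$. Thus these $b_\ell$ are nonnegative and $a_k\le0$.

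The two intakes from any link $\ell$ sum to $a_\ell-b_\ell$, so $b_\ell\ge a_\ell$ for all links. At $v_0$ we are in case 3 or 4. There, any outgoing link $\ell\ne i$ satisfies
$$P_\ell\le(1-\eta_\ell)c<X_\ell.\tag{14}$$

Extend $d_\ell$ and $s_\ell$ to piecewise affine functions satisfying (A2). Choose $r_\ell(1)$ and $r_\ell(2)$ so that $g(x,y)=g(y,x)=0$. Then $r_\ell(1)-r_\ell(2)=b_\ell-a_\ell\ge0$. Let $r_\ell$ be affine on $[1,2]$ and have slope $-\mu$ elsewhere. Take $\mu$ large enough that (A1) holds and $\mu>L$, where $L$ is a sup-norm Lipschitz constant for all the functions $\hat f_\ell-f_\ell^{\rm out}$.

Comparison gives $x^*\le x$ and $y^*\ge y$. Let $\Delta$ be the sup-norm distance between $(x^*,y^*)$ and $(x,y)$. In a coordinate attaining $\Delta$, the field (4) at $(x^*,y^*)$ has modulus at least $(\mu-L)\Delta$. Hence $\Delta=0$. By (14), $F(x^*)\neq g(x^*,y^*)=0$, so (6) is not exact.

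Now suppose there are no parallel links. Then $f_\ell^{\rm out}$ does not depend on the links adjacent to $\ell$. Consequently $g_\ell(x,y)=F_\ell(z)$ for some $z$ with $x\le z\le y$ and $z_\ell=x_\ell$. Every decomposition function $\tilde g$ thus satisfies $\tilde g_\ell(x,y)\le\tilde g_\ell(z,z)=0$, and likewise $\tilde g_\ell(y,x)\ge0$. By comparison, the lower corner of its embedding stays below $x=x^*$. All equilibria of (1) lie above $x^*$, and $x^*$ is not one of them. So $\tilde g$ is not exact. ∎

Theorem 2 concerns exactness only. It does not assert that trajectories fail to converge.

## IV. Examples of Models Inside and Outside Assumption 1

**Example 1 (Non-FIFO junctions and merges).** With zero weights, or with a single outgoing link, (2) reduces to $h_\ell=\min\{D,S_\ell\}$. This is the rule of [7, Example 1], and it satisfies (A3)–(A4).

**Example 2 (Partial FIFO rules).** The choice $\zeta_\ell=\eta_\ell$ gives
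$$h_\ell=\eta_\ell m+(1-\eta_\ell)\min\{D,S_\ell\},$$
the convex combination rule of [1] and [7, Example 3]. The choice $\zeta_\ell=0$ gives the shared-lane rule of [7, Example 4]. Both are covered for all $\eta_\ell<1$.

In [7], link $k$ may also lose the flow $\gamma_kf_k^{\rm out}$ to an offramp. This is covered if the links with $\gamma_k>0$ are bridges. Indeed, one can then choose $c_v>0$ with $c_{\sigma(k)}=(1+\gamma_k)c_{\tau(k)}$ for every $k$. In the variables $c_{\tau(k)}z_k$, the dynamics take the form (1), with all flows at $v$ multiplied by $c_v$. By homogeneity, Assumption 1 is preserved.

The two remaining models of [7] cannot be included in Theorem 1, even for a single diverge.

**Example 3 (Full FIFO).** Let link 1 feed links 2 and 3, with turn ratios $1/2$ and all weights equal to one. Take $\bar x_\ell=4$, $d_1(\xi)=\xi$, $s_2(\xi)=s_3(\xi)=r_1(\xi)=4-\xi$, and $r_2(\xi)=r_3(\xi)=-\min\{\xi,1/2\}$. The pair
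$$x=(2,\tfrac12,\tfrac12),\qquad y=(3,\tfrac72,\tfrac72)$$
is an equilibrium of (4), so $x_1^*\le2$. The total exit flow is at most $1$, so every equilibrium of (1) has $z_1\ge3$. Thus (6) is not exact.

**Example 4 (Overlapping FIFO restrictions).** Let link 0 feed exit links 1, 2 and 3, with turn ratios $1/3$. Put $m_{ij}=\min\{D,S_i,S_j\}$. The rule
$$h_\ell=\min\{S_\ell,\tfrac34m_{12}+\tfrac14D\}\quad(\ell=1,2),\qquad h_3=\min\{S_3,\tfrac34m_{23}+\tfrac14D\}$$
is an instance of [7, Example 5]. Take $\delta_0=22$, $d_\ell(\xi)=\xi$, and
$$s_0(\xi)=s_3(\xi)=100-\xi,\qquad s_1(\xi)=8-\xi,\qquad s_2(\xi)=28-\tfrac83\xi.$$
Both $(36,4,6,12)$ and $(48,4,7,11)$ are equilibria. Any state above both has exit flow at least $23>\delta_0$. Hence there is no greatest equilibrium, and no decomposition function is exact.

## V. Analysis from Exact Mixed Monotonicity: Global Convergence

Exactness makes the stability test of [7] necessary as well as sufficient.

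**Corollary 1.** *Under Assumptions 1 and 2, the following are equivalent: (i) $x^*=y^*$; (ii) system (1) has exactly one equilibrium; (iii) system (1) has a globally asymptotically stable equilibrium.*

*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by Theorem 1. Under (i), the enclosure gives convergence uniformly in the initial state. Together with continuous dependence on finite time intervals, this gives stability. ∎

When $x^*\ne y^*$, the enclosure does not by itself decide what happens inside the limiting box. We now settle this, allowing the exogenous flows to vary in time. Replace $r_\ell$ in (1) by functions $\tilde r_\ell(t,\cdot)$ that are measurable in $t$ and satisfy (A1) with a common Lipschitz constant. Define
$$\theta(t)=\sum_\ell\sup_{t'\ge t}\max_\xi|\tilde r_\ell(t',\xi)-r_\ell(\xi)|,\qquad M_T=\|\bar x\|+2\int_0^T\theta\,dt.$$
For constant demand, $\theta=0$ and $M_T=\|\bar x\|$.

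**Theorem 3.** *Let Assumptions 1 and 2 hold. Let $z(t)$ be any trajectory with exogenous flows $\tilde r$, and let $z^e$ be any equilibrium of (1). Put $C=(2+4K)\Gamma$.*

*(a) For every $T>0$ and $\ell\in\mathcal L_{\mathcal W}$,*
$$\int_0^T|f_\ell^{\rm in}(z)-f_\ell^{\rm in}(z^e)|\,dt\le CM_T,\qquad\sum_{i\in\mathcal L}\int_0^T|\tilde r_i(t,z_i)-r_i(z_i^e)|\,dt\le CM_T.$$

*(b) If $\int_0^\infty\theta\,dt<\infty$, and in particular for constant demand, $z(t)$ converges to an equilibrium of (1).*

*Proof.* (a) Let $\underline r_i(t,\xi)$ and $\overline r_i(t,\xi)$ be the infimum and supremum of the set $\{r_i(\xi)\}\cup\{\tilde r_i(t',\xi):t'\ge t\}$. Both satisfy (A1). The first is nondecreasing in $t$ and the second is nonincreasing in $t$.

Solve (4) from $(0,\bar x)$, using $\underline r$ in the equation for $x$ and $\overline r$ in the equation for $y$. By comparison, $z(t)$ and $z^e$ lie between $x(t)$ and $y(t)$. Comparison with time shifts again gives $\dot x\ge0\ge\dot y$. For almost every $t$, Lemma 2 applies with $\rho_i=r_i(x_i)-r_i(y_i)$ and
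$$\omega_i=\dot x_i-\dot y_i+\big[\overline r_i(t,y_i)-r_i(y_i)\big]+\big[r_i(x_i)-\underline r_i(t,x_i)\big].$$
Here $\int_0^T\omega\,dt\le M_T$. The second estimate follows from
$$\sum_i|\tilde r_i(t,z_i)-r_i(z_i^e)|\le\theta+\sum_i\rho_i\le\theta+\Gamma\omega.$$

For the first estimate, put $\psi=f_\ell^{\rm in}(z)-\hat f_\ell(y,x)$. By (10) and Lemma 2, $\psi^-\le K\Gamma\omega$. Let $H$ consist of the bridge $\ell$ and all links on its head side. Summing the equations for $z$ and for $y$ over $H$, and using conservation at each junction, gives
$$\psi=\frac d{dt}\sum_{i\in H}(z_i-y_i)+\sum_{i\in H\setminus\{\ell\}}\big[\hat f_i(y,x)-f_i^{\rm in}(y)\big]+\sum_{i\in H}\big[\overline r_i(t,y_i)-\tilde r_i(t,z_i)\big].$$
The first term integrates to at most $\|\bar x\|$. The second is at most $\sum_v\lambda_v\le(\Gamma-1)\omega$. The third is at most $2\theta$, because $z\le y$. Hence $\int_0^T\psi\le\Gamma M_T$, and
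$$\int_0^T|\psi|=\int_0^T\psi+2\int_0^T\psi^-\le(1+2K)\Gamma M_T.$$
The same bound holds with $z^e$ and $r$ in place of $z$ and $\tilde r$. The triangle inequality proves (a).

(b) For $v\in\mathcal W$, put $U_v=\sum_{\ell\in\mathcal L_v^{\rm out}}f_\ell^{\rm in}(z^e)$. Define a field $G$ from $F$ by making two changes at each FIFO diverge:

- replace $f_\ell^{\rm in}(z)$ by the constant $f_\ell^{\rm in}(z^e)$;
- replace $f_k^{\rm out}(z)$ by $(d_k/D)\min\{\bar\beta_vD,U_v\}$, taken to be zero when $D=0$.

The true total flow through $v$ is at most $\bar\beta_vD$. So the second change has $\ell_1$ norm at most that of the first. By (a),
$$\dot z=G(z)+\nu(t),\qquad\int_0^\infty\|\nu\|\,dt<\infty.$$

The field $G$ is Lipschitz, $G_i$ is nondecreasing in $z_j$ for $j\ne i$, and $\sum_iG_i$ is nonincreasing in every coordinate. It is thus a compartmental field, and what follows is a version of the classical nonoscillation argument for such fields [11]. The matrices $J$ in (5) have nonpositive column sums. Their transition matrices $\Phi$ are therefore nonnegative, with positive diagonal and column sums at most one.

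Fix $p>0$. By variation of constants, $\|z(t+p)-z(t)\|$ can increase after time $t_0$ by at most $2\int_{t_0}^\infty\|\nu\|$. It therefore has a limit $c(p)$. Choose $t_n\to\infty$ such that $z(t_n+\cdot)$ converges locally uniformly to a function $\xi$. Then $\dot\xi=G(\xi)$, and $w(t)=\xi(t+p)-\xi(t)$ has constant norm $c(p)$.

For $t\ge t_0$ we have $w(t)=\Phi(t,t_0)w(t_0)$, so equality holds throughout
$$\|w(t)\|\le\sum_{i,j}\Phi_{ij}|w_j(t_0)|\le\|w(t_0)\|.$$
For each $i$, the nonzero terms $\Phi_{ij}w_j(t_0)$ must then share a sign. Since $\Phi_{ii}>0$, a nonzero coordinate of $w$ keeps its sign forever. Each bounded sequence $\xi_i(np)$ is therefore monotone in $n$. Hence $w(np)\to0$ and $c(p)=0$.

As $p$ was arbitrary, $\xi$ is a constant $\xi_0$ with $G(\xi_0)=0$. The same variation of constants estimate shows that $\|z(t)-\xi_0\|$ has a limit. Evaluating along $t_n$ shows that this limit is zero. Finally, $\theta$ is nonincreasing and integrable, so it tends to zero. Thus $\dot z\to F(\xi_0)$, which forces $F(\xi_0)=0$. ∎

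Applied to a constant trajectory, part (a) shows that all equilibria have the same exogenous flows and the same flows out of FIFO diverges. Under persistent fluctuations with $\theta\le\theta_0$, it bounds the long-run mean deviation of these flows by $2C\theta_0$.

As an illustration, consider the three-link network of [7, Section V]. Its exit demands are strictly increasing, so all equilibria agree on links 2 and 3. Since $d_1<4$, the common entry flow $\min\{4,6-z_1\}$ is below $4$, and this determines $z_1$. By Corollary 1, the equilibrium is globally asymptotically stable for every choice of FIFO weights below one, with no simulation required.

## VI. Conclusions

For the partial FIFO rules (2) with weights below one, the mixed monotone embedding is exact whenever the links leaving FIFO diverges are bridges. Under the same hypotheses, the densities converge for every constant demand, and a unique equilibrium is globally asymptotically stable. Exactness can fail if a FIFO branch lies on a cycle, if the weights reach one, or if FIFO restrictions overlap. We leave open whether Theorem 3 extends to full FIFO, where a proof would need an enclosure finer than (4).
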